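# Sharp Asymptotics of Kernel Ridge Regression at the Interpolation Peak

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the polynomial regime $n\asymp d^K$, kernel ridge regression (KRR) has the learning curve of a Gaussian feature model. The known formulas diverge at the interpolation peak, where the ridge vanishes and $n$ meets the rank $N$ of the kernel. The error there depends on individual small eigenvalues of the kernel matrix. We prove that Gaussian equivalence still holds at this point. Our main result is a hard-edge universality theorem for matrices with independent isotropic rows. It assumes neither independence within a row nor a central limit theorem. It needs only bounded moments, the absence of short rows, and the variance condition behind the Marchenko–Pastur law with a power saving. It covers polynomial kernels of every degree, random tensors, Boolean monomials and random features. We obtain the joint limit law of the smallest eigenvalues, the training error and the test error. In particular, for $n=N+m$ the ridgeless test error is asymptotically distributed as $Ns^2/\chi^2_{|m|+1}$, where $s^2$ is the label variance that the features do not explain.

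## 1 Introduction

Given samples $\{x_i,y_i\}_{i=1}^n$ and a positive semi-definite kernel $\mathcal K$, kernel ridge regression returns
$$\hat h=\arg\min_h\ \sum_{i=1}^n[y_i-h(x_i)]^2+\lambda\|h\|_{\mathcal K}^2 .\tag{1}$$
For $\lambda=0$ we take the limit $\lambda\downarrow0$. The *training error* $\mathcal E_{\rm train}$ is the minimum in (1) divided by $n$, and the *test error* is
$$\mathcal E_{\rm test}=\mathbb E_{\rm new}\big[\mathbb E(y_{\rm new}\mid x_{\rm new})-\hat h(x_{\rm new})\big]^2 .$$

Hu and Lu (2022) computed the limits of both errors for inner-product kernels on the sphere when $n/(d^K/K!)\to\delta_K$. See also Misiakiewicz (2022) and Xiao et al. (2022). The limits do not change if the kernel eigenfunctions are replaced by independent Gaussians. These formulas have one singular point. For a kernel of degree $K$ and $\lambda\to0$, the predicted test error blows up at $\delta_K=1$. This is the peak of the double descent curve.

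What happens at the peak itself? The limiting eigenvalue distribution cannot answer this question, because the error is now dominated by the few smallest eigenvalues and remains random. One needs universality at the level of single eigenvalues. Tao and Vu (2010) proved this for matrices with independent entries. A degree-$K$ design matrix is far from that case. Its $N^2$ entries are functions of about $N^{1+1/K}$ random numbers, and many linear combinations of its features are not close to Gaussian.

We show that the estimates used to establish Gaussian equivalence on the global scale already imply it at the peak. For a degree-$K$ polynomial kernel with leading coefficient $\mu_K$, rank $N$ and $n=N$ samples, our theorem gives
$$\mathbb P\big(N^2\lambda_{\min}(\mathbf K)>\mu_K\,z\big)\to e^{-z/2-\sqrt z},\qquad \mathcal E_{\rm test}/N\Rightarrow s^2/\chi_1^2\quad(\lambda=0),$$
where $\mathbf K$ is the kernel matrix and $\Rightarrow$ denotes convergence in law. The reason is that each new sample cuts the null space of the design in a way that makes the features more Gaussian on what remains.

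The Gaussian hard edge was described by Edelman (1988) and by Ramírez and Rider (2009). Work following Tao and Vu treats sparse matrices (Che and Lopatto, 2019), null vectors (Nguyen and Vu, 2018) and deterministic preconditioning (Häggblom, 2026). For rows with general dependent coordinates, Bai and Zhou (2008) derived the global Marchenko–Pastur law from a variance condition. Global laws for kernel and tensor matrices appear in Lu and Yau (2022) and Cheng and Mikulincer (2026). The non-asymptotic risk formulas of Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) do not reach the peak. Holzmüller (2021) gave a distribution-free lower bound on the expected error there.

For random tensors, linear independence or good conditioning was known for $(1-o(1))N$ rows (Abbe et al., 2015; Baldi and Vershynin, 2019; Vershynin, 2020). We are not aware of an earlier limit law for the square case with any $K\ge2$.

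Our proof borrows from Tao and Vu the idea of projecting the last few rows onto the null space of the others. Revealing rows one at a time is classical, and Cheng and Montanari use it for ridge regression. The new ingredient is a contraction estimate (Lemma 2), which replaces the central limit theorem for independent entries.

## 2 Main Results

### 2.1 Model

The pairs $(x_i,y_i)$ are i.i.d. The kernel has rank $N$, so it can be written as
$$\mathcal K(x,x')=\phi(x)^\top\Sigma\,\phi(x'),\qquad \mathbb E\,\phi\phi^\top=I_N,\qquad\Sigma\succ0,$$
where $\phi=\phi(x)$. Let $\Phi$ be the $n\times N$ matrix with rows $\phi(x_i)^\top$, so that $\mathbf K=\Phi\Sigma\Phi^\top$. Decompose the label as
$$y=\phi^\top\beta+e,\qquad\beta=\mathbb E[y\phi],\qquad s_N^2=\mathbb Ee^2 .$$
The residual $e$ contains the noise and the part of the target outside the feature space. It is uncorrelated with $\phi$ but need not be independent of it. All these objects may depend on $N$.

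### 2.2 Technical Assumptions

The positive constants below do not depend on $N$.

- **(A.1)** $N\to\infty$, $n=N+m$ for a fixed $m\in\mathbb Z$, and $t_N:=\lambda\operatorname{Tr}\Sigma^{-1}\to t\in[0,\infty)$.
- **(A.2)** For every $q$ and every unit vector $v$, $\mathbb E|v^\top\phi|^q\le C_q$.
- **(A.3)** For every symmetric $B$, $\operatorname{Var}(\phi^\top B\phi)\le CN^{2-c}\|B\|^2$, where $\|B\|$ is the operator norm.
- **(A.4)** For some $c_0\in(0,1]$, $\mathbb P(\|\phi\|^2<c_0N)=o(1/N)$.
- **(A.5)** $\|\Sigma^{-1}\|\le C\operatorname{Tr}(\Sigma^{-1})/N$.
- **(A.6)** $\mathbb Ey^4\le C$ and $s_N\to s>0$.

**Remark 1.** With $o(N^2)$ in place of $CN^{2-c}$, (A.3) is the condition of Bai and Zhou. None of (A.2)–(A.4) can be dropped. Each of the following isotropic vectors violates exactly one of them, and makes the square matrix $\Phi$ singular with probability bounded away from zero.

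- A Gaussian vector whose first coordinate is replaced by an independent variable equal to $\pm\sqrt N$ with probability $1/N$, and to $0$ otherwise.
- A Gaussian vector supported on one of two halves of the coordinates, chosen by a fair coin.
- A rescaled Gaussian vector that is set to zero with probability $1/N$.

The next proposition is proved in Appendix C.

**Proposition 1.** *Assumptions (A.2)–(A.4) hold in both of the following cases.*

**Example 1: Polynomial features.** *The input $x\in\mathbb R^d$ is uniform on the sphere of radius $\sqrt d$, or has i.i.d. coordinates with a fixed law having all moments. The vector $\phi$ is an orthonormal basis of any space of polynomials of degree at most $K$ and of dimension $N\ge cd^K$, with $K$ fixed.*

**Example 2: Lipschitz features.** *The isotropic vector $\phi$ is a $C$-Lipschitz function of a standard Gaussian vector.*

Example 2 includes the random feature model $\psi=\sigma(Wx)$ studied by Mei and Montanari (2022), here with Gaussian $x$, Lipschitz $\sigma$ and $\|W\|\le C$, provided $\Sigma=\mathbb E\psi\psi^\top\succeq cI$. Take $\phi=\Sigma^{-1/2}\psi$. Assumption (A.5) then holds because $\operatorname{Tr}\Sigma\le CN$.

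### 2.3 Main Results and Insights

Let $G$ be an $(L+m)\times L$ standard Gaussian matrix, and let $\Lambda^{(L)}_1\le\Lambda^{(L)}_2\le\cdots$ be the nonzero eigenvalues of $L\,G^\top G$. As $L\to\infty$, any fixed number of the smallest ones converge jointly in law to the first points of the hard-edge process $0<\Lambda_1<\Lambda_2<\cdots$ (Ramírez and Rider, 2009). For $m=0$ we have $\mathbb P(\Lambda_1>z)=e^{-z/2-\sqrt z}$ (Edelman, 1988).

Let $\zeta_1,\zeta_2,\dots$ be standard Gaussians, and let $\chi^2_{m_+}$ be a chi-square variable with $m_+=\max(m,0)$ degrees of freedom. These are independent of each other and of $(\Lambda_i)$.

**Theorem 1.** *Under (A.1)–(A.6), the following limits hold jointly.*

**1. Smallest eigenvalues.** *Let $\kappa_1\le\kappa_2\le\cdots$ be the $\min(n,N)$ largest eigenvalues of $\mathbf K$. For every fixed $j$,*
$$\operatorname{Tr}(\Sigma^{-1})\,(\kappa_1,\dots,\kappa_j)\Rightarrow(\Lambda_1,\dots,\Lambda_j).$$

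**2. Training error.**
$$n\,\mathcal E_{\rm train}\Rightarrow s^2\Big(\chi^2_{m_+}+\sum_{i\ge1}\frac{t\,\zeta_i^2}{\Lambda_i+t}\Big).$$

**3. Test error.**
$$\frac{\mathcal E_{\rm test}}N\Rightarrow s^2\sum_{i\ge1}\frac{\Lambda_i\,\zeta_i^2}{(\Lambda_i+t)^2}.$$
*For $t=0$ this limit has the law of $s^2/\chi^2_{|m|+1}$.*

**The peak at each polynomial transition.** Take the model of Hu and Lu with a polynomial kernel. The inputs are uniform on the sphere of radius $\sqrt d$, and $\mathcal K(x,x')=\sum_{k\le K}\mu_k(x^\top x'/d)^k$ with all $\mu_k>0$. The label is $g(x^\top\xi/\sqrt d)$ plus Gaussian noise of variance $\sigma_z^2$. Here $\|\xi\|=\sqrt d$, and $g$ has polynomial growth and Hermite coefficients $\alpha_k$.

Let $N_k$ be the dimension of the degree-$k$ spherical harmonics, so that $N=\sum_{k\le K}N_k$. On that space $\Sigma$ equals $\mu_{k,d}/N_k$, where $\mu_{k,d}\to\mu_k$. By Lemmas 1 and 2 of Hu and Lu, (A.5) holds and
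$$\operatorname{Tr}\Sigma^{-1}\sim N^2/\mu_K,\qquad s^2=\sigma_z^2+\sum_{k>K}\alpha_k^2 .$$
So Theorem 1 applies whenever $s>0$.

The peak has height of order $N$ at $n=N$. Its law changes with each single added sample, and with a ridge of order $N^{-2}$. At $\lambda=0$ the law does not depend on the kernel coefficients, and its mean is infinite for $|m|\le1$. For large $|m|$ the error concentrates at $s^2N/|m|$, which matches the divergence $s^2/|\delta_K-1|$ of the deterministic formula.

**Square matrices of random tensors.** Part 1 does not involve the labels. With $\Sigma=I$ and $m=0$, it says that $N\sigma_{\min}(\Phi)^2$ obeys Edelman's law under (A.2)–(A.4) alone.

For example, this holds for $d^K$ independent copies of $x^{(1)}\otimes\cdots\otimes x^{(K)}$ with standardized coordinates as in Example 1. It also holds for the matrix of all $N=\sum_{k\le K}\binom dk$ multilinear monomials of degree at most $K$, evaluated at $N$ random points of $\{\pm1\}^d$. Thus, with probability tending to one, arbitrary values at these points are interpolated by exactly one such polynomial.

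### 2.4 Gaussian Equivalence on the Null Space

The variable $v^\top\phi$ need not be close to Gaussian. For quadratic features it can be $(x_1^2-1)/\sqrt2$. Most directions $v$ do give a nearly Gaussian law (Sudakov, 1978). However, the directions that matter at the peak are selected by the non-Gaussian data. The following theorem shows that they are Gaussian as well.

**Theorem 2.** *Assume (A.2)–(A.4) and fix $L\ge1$. Let $\mathcal N$ be the orthogonal complement of $N-L$ independent copies of $\phi$. Then $\mathbb P(\dim\mathcal N=L)\to1$. Moreover, for a fresh copy $\phi$ and a standard Gaussian $\zeta$,*
$$\sup_{v\in\mathcal N,\ \|v\|=1}\ \sup_{z\in\mathbb R}\big|\mathbb P_\phi(v^\top\phi\le z)-\mathbb P(\zeta\le z)\big|\to0\quad\text{in probability.}$$

The idea is a comparison of exponents. By (A.2), the $j$th moment tensor of $\phi$ has Frobenius norm $O(N^{j/4})$. When the null space drops from dimension $k$ to $k-1$, a traceless $j$-tensor loses a fraction of about $j/(2k)$ of its norm. Since $j/2>j/4$, only the rotation-invariant part of each moment survives at bounded dimension. That part is Gaussian because $\|\phi\|$ concentrates.

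### 2.5 Limitations of the Current Work

The kernel has finite rank and $m$ is fixed, so the range $1\ll|m|\ll N$ is not treated in general. We use all moments in (A.2) and a power saving in (A.3), and we do not claim that either is optimal. We give no rate of convergence. The results concern the hard edge only, not local statistics elsewhere in the spectrum.

## 3 Proof of Main Results

### 3.1 Notations

We write $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, $\|\cdot\|_*$ for the nuclear norm, and $S(V)$ for the unit sphere of a subspace $V$. Constants $C$ may change from line to line. The singular value decomposition and (A.2) give
$$\|\phi^\top B\phi\|_{L^2}\le C\|B\|_* .\tag{2}$$

We index the samples downward, as $(\phi_k,e_k)$ for $k=N,N-1,\dots,1-m$, and add further independent copies when needed. The rows and residuals with index above $k$ form $\Phi_{>k}$ and $e_{>k}$.

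We let $N\to\infty$ first and then an auxiliary integer $L\to\infty$. We write $Z=o_*(1)$ if $\lim_L\limsup_N\mathbb P(|Z|>\eta)=0$ for every $\eta>0$. We write $Z=O_*(1)$ if $\lim_{a\to\infty}\limsup_L\limsup_N\mathbb P(|Z|>a)=0$.

### 3.2 Proof for the Gaussian Limit on the Null Space

#### 3.2.1 One Sample at a Time

Put $V_N=\mathbb R^N$. Given a $k$-dimensional space $V_k$ with projection $P_k$, let $\rho_k=\|P_k\phi_k\|^2$. Call step $k$ *regular* if $\rho_k\ge c_0k/2$. In that case set $\theta_k=P_k\phi_k/\sqrt{\rho_k}$. Otherwise draw $\theta_k$ uniformly from $S(V_k)$. In both cases let $V_{k-1}=V_k\cap\theta_k^\perp$.

If all steps $j>k$ are regular, then $V_k=\ker\Phi_{>k}$. Let $\mathcal F_k$ be generated by the samples and draws with index above $k$, and let $\mathbb E_k$ be the corresponding conditional expectation. Define
$$w_k=\frac k{\rho_k}\mathbf 1\{\text{step }k\text{ is regular}\},\qquad \varepsilon_k^2=\frac1k+\frac1k\sup_B\operatorname{Var}_\phi(\phi^\top B\phi),$$
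where $B$ ranges over symmetric matrices supported on $V_k$ with $\|B\|_F\le1$.

**Lemma 1.** *There is $\gamma\in(0,1/2]$ such that*
$$\varepsilon_k\le C\min\{1,(N^{1-\gamma}/k)^{1/2}\},\qquad 0\le w_k\le C,\qquad\mathbb E_k(w_k-1)^2\le C\varepsilon_k^2.\tag{3}$$
*If $v\in S(V_k)$ and $B$ is symmetric, traceless and supported on $V_k$, both $\mathcal F_k$-measurable, then*
$$\mathbb E_k|v^\top\theta_k|^q\le C_qk^{-q/2},\qquad|k\,\mathbb E_k(v^\top\theta_k)^2-1|\le C\varepsilon_k,\qquad\mathbb E_k(\theta_k^\top B\theta_k)^2\le\frac{C\varepsilon_k^2}k\|B\|_F^2.\tag{4}$$

*Proof.* The bound $\varepsilon_k\le C$ follows from (2). Next, split a matrix with $\|B\|_F\le1$ according to whether its eigenvalues exceed $a$ in modulus. The large part has nuclear norm at most $1/a$. So (2) and (A.3) bound the variance by $Ca^{-2}+CN^{2-c}a^2$. Take $\gamma=\min(c,1)/2$ and $a^2=N^{\gamma-1}$.

Taking $B=P_k/\sqrt k$ in the definition of $\varepsilon_k$ gives $\mathbb E_k(\rho_k/k-1)^2\le\varepsilon_k^2$. Hence step $k$ is irregular with conditional probability at most $4\varepsilon_k^2$. Also $|w_k-1|\le C|\rho_k/k-1|$, which completes (3).

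The first bound in (4) follows from (A.2) and the moments of a uniform unit vector. For the second, write
$$k\,\mathbb E_k(v^\top\theta_k)^2=\mathbb E_k[(v^\top\phi_k)^2w_k]+\mathbb P(\text{irregular}\mid\mathcal F_k)$$
and apply Cauchy–Schwarz. For the third, note that $\phi^\top B\phi$ has mean zero. So regular steps contribute at most $Ck^{-2}\cdot k\varepsilon_k^2\|B\|_F^2$. A uniform $\theta_k$ contributes at most $2\|B\|_F^2/k^2$. ∎

#### 3.2.2 Polynomials Become Constant

Let $\dim V=k\ge2$. On $S(V)$, a polynomial $F$ of degree at most $r$ has a unique expansion in spherical harmonics,
$$F(v)=\sum_{j=0}^r\langle H_j,v^{\otimes j}\rangle,$$
where $H_j$ is a traceless symmetric tensor on $V$. Define its mean and a seminorm by
$$\bar F(V)=H_0,\qquad[F]_V=\sum_{j\ge1}k^{-j/4}\|H_j\|_F .$$
Suppose that $F(v)=\langle T,v^{\otimes r}\rangle$ for a symmetric tensor $T$ on $V$, and let $\operatorname{Tr}T$ be the contraction of two of its indices. Appendix A shows that
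$$|\bar F(V)|+[F]_V\asymp_r k^{-r/4}\|T\|_F,\tag{5}$$
$$\|H_r\|_F\le\|T\|_F,\qquad\sum_{0\le j<r}k^{-j/4}\|H_j\|_F\le C_r\,k^{-r/4-1/2}\|\operatorname{Tr}T\|_F.\tag{6}$$

**Lemma 2.** *For $k\ge3$ and a polynomial $F$ of degree at most $r$,*
$$\mathbb E_k[F]_{V_{k-1}}\le\Big(1-\frac1{4k}+\frac{C_r\varepsilon_k}k\Big)[F]_{V_k},\qquad\mathbb E_k|\bar F(V_{k-1})-\bar F(V_k)|\le\frac{C_r\varepsilon_k}k[F]_{V_k}.$$

*Proof.* By the triangle inequality, it suffices to treat $F(v)=\langle H,v^{\otimes j}\rangle$ with $H$ traceless on $V_k$ and $1\le j\le r$. Let $T$ be the restriction of $H$ to $V_{k-1}$, and write $\theta=\theta_k$.

Let $\Pi_a$ act as $\theta\theta^\top$ on the $a$th index. These projections commute, so Bonferroni's inequality gives
$$\prod_a(I-\Pi_a)\preceq I-\sum_a\Pi_a+\sum_{a<b}\Pi_a\Pi_b .$$
Writing $H[\theta]$ and $H[\theta,\theta]$ for contractions with $\theta$, we get
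$$\|T\|_F^2\le\|H\|_F^2-j\|H[\theta]\|_F^2+\tbinom j2\|H[\theta,\theta]\|_F^2 .$$
Apply the second bound of (4) to each vector fibre of $H$. Apply the third to each matrix slice, which is traceless. This yields
$$\mathbb E_k\|H[\theta]\|_F^2\ge\frac{1-C\varepsilon_k}k\|H\|_F^2,\qquad\mathbb E_k\|H[\theta,\theta]\|_F^2\le\frac{C\varepsilon_k^2}k\|H\|_F^2 .$$
Hence $\mathbb E_k\|T\|_F\le(1-\frac j{2k}+\frac{C_r\varepsilon_k}k)\|H\|_F$.

The weight $k^{-j/4}$ grows by a factor $1+\frac j{4k}+O(k^{-2})$ when $k$ drops by one. By the first part of (6), the degree-$j$ term of $[F]_{V_{k-1}}$ therefore has conditional mean at most $(1-\frac j{4k}+\frac{C_r\varepsilon_k}k)[F]_{V_k}$.

Lower degrees appear only if $j\ge2$. Since $H$ is traceless, $\operatorname{Tr}T$ is the restriction of $-H[\theta,\theta]$ to $V_{k-1}$. Thus $\mathbb E_k\|\operatorname{Tr}T\|_F\le C\varepsilon_kk^{-1/2}\|H\|_F$. By the second part of (6), all lower degrees together, including the constant term, contribute at most $C_r(\varepsilon_k/k)[F]_{V_k}$. ∎

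Lemma 2 is a contraction as long as $\varepsilon_k$ is small. The bound (3) guarantees this at first. Afterwards, the contraction of the fourth moment keeps $\varepsilon_k$ small.

**Proposition 2.** *Put $\bar\varepsilon_k=2k^{-1/2}+N^{-\gamma/22}$.*

*(a) For some constant $k_0$, the event $\mathcal G=\{\varepsilon_k\le\bar\varepsilon_k\text{ for all }k\ge k_0\}$ has probability tending to one.*

*(b) Let $F$ be a deterministic polynomial of bounded degree with $[F]_{\mathbb R^N}=O(1)$. For fixed $L$, $\ \sup_{v\in S(V_L)}|F(v)-\bar F(\mathbb R^N)|\to0$ in probability.*

*(c) For fixed $L$ and $r$, $\ \sup_{v\in S(V_L)}|\mathbb E_\phi(v^\top\phi)^r-\mathbb E\zeta^r|\to0$ in probability.*

*Proof.* Fix a degree bound $r\ge4$, and choose $\varepsilon_*\le1/2$ with $C_r\varepsilon_*\le1/20$. Let $\tau$ be the largest $k$ with $\varepsilon_k>\varepsilon_*$. This is a stopping time for decreasing $k$, and $\tau\ge3$.

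Let $F$ be as in (b). Since $1-\frac1{5k}\le(\frac k{k+1})^{1/5}$, Lemma 2 shows that $(\frac{N+1}{k+1})^{1/5}[F]_{V_k}$, stopped at $\tau$, is a nonnegative supermartingale. Together with (3), this gives
$$\mathbb E\sum_{k>\tau}|\bar F(V_{k-1})-\bar F(V_k)|\le C\sum_{k\le N}\frac1k\min\Big\{1,\sqrt{N^{1-\gamma}/k}\Big\}\Big(\frac kN\Big)^{1/5}\le CN^{-\gamma/5}.$$
Apply the maximal inequality to the supermartingale and Markov's inequality to this sum. With probability tending to one, for all $k\ge\tau$,
$$[F]_{V_k}\le(k/N)^{1/5}\log N,\qquad|\bar F(V_k)-\bar F(\mathbb R^N)|\le N^{-\gamma/5}\log N.\tag{7}$$

Now let $F_r(v)=\mathbb E_\phi(v^\top\phi)^r$. For an independent copy $\phi'$, (A.2) gives
$$\|\mathbb E\phi^{\otimes r}\|_F^2=\mathbb E(\phi^\top\phi')^r\le C_rN^{r/2}.$$
So $[F_r]_{\mathbb R^N}=O(1)$ by (5).

In particular, (7) applies to $F_\circ(v)=F_4(v)-3\|v\|^4$. By (A.3), its initial mean is $3\,\mathbb E\|\phi\|^4/(N^2+2N)-3=O(N^{-\gamma})$. If $T_\circ$ is its symmetric tensor, then
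$$\operatorname{Var}(\phi^\top B\phi)=2\|B\|_F^2+\langle T_\circ,B\otimes B\rangle .$$
Applying (5) on $V_k$, we obtain
$$\varepsilon_k^2\le3/k+C\big([F_\circ]_{V_k}+|\bar F_\circ(V_k)|\big).$$
Use this and (7) for $k\le N^{1-\gamma/2}$, and use (3) for larger $k$. With probability tending to one, $\varepsilon_k\le\bar\varepsilon_k$ for all $k\ge\tau$. At $k=\tau$ this forces $\tau\le16/\varepsilon_*^2$ for large $N$. This proves (a).

For $L\ge16/\varepsilon_*^2$, part (b) follows from (7), because $|F-\bar F(V_L)|\le L^{r/4}[F]_{V_L}$ on $S(V_L)$. For smaller $L$ it follows from the nesting of the spaces.

Finally, $\|\phi\|^2/N\to1$ in every $L^q$, by (A.2) and (A.3). Hence $\bar F_r(\mathbb R^N)\to\mathbb E\zeta^r$, and (c) follows from (b). ∎

By polarization and the method of moments, (c) implies the following. If $U$ is an orthonormal basis of $V_L$, the law of $U^\top\phi$ over a fresh $\phi$ converges weakly to the standard Gaussian law on $\mathbb R^L$, in probability.

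#### 3.2.3 Irregular Steps Are Rare

**Lemma 3.** *Let $q\in\{2,4\}$. Let $Y_j\ge0$ be $\mathcal F_{j-1}$-measurable, with $|j\,\mathbb E_jY_j-1|\le C\varepsilon_j$ and $\mathbb E_jY_j^q\le Cj^{-q}$. For $k\ge k_0$ there are $\mathcal F_k$-measurable variables $\Xi_k$ with $\|\Xi_k\|_{L^q}\le Ck^{-1/2}$ such that, on $\mathcal G$,*
$$\Big|\sum_{j>k}Y_j-\log\frac Nk\Big|+\Big(\sum_{j>k}Y_j^2\Big)^{1/2}\le\Xi_k+CN^{-\gamma/22}\log N .$$

*Proof.* On $\mathcal G$, the sum $\sum_{j>k}\mathbb E_jY_j$ differs from $\log(N/k)$ by at most $Ck^{-1/2}+CN^{-\gamma/22}\log N$. By the Burkholder and Minkowski inequalities, both $\sum_{j>k}(Y_j-\mathbb E_jY_j)$ and $(\sum_{j>k}Y_j^2)^{1/2}$ have $L^q$ norm at most $C(\sum_{j>k}j^{-2})^{1/2}$. ∎

**Lemma 4.** *For $L\ge k_0$, all steps $k>L$ are regular with probability at least $1-C/L-o(1)$.*

*Proof.* Fix $k>L$ and condition on $\phi_k$, which is independent of $\mathcal F_k$. For $j>k$, let $v_j$ be the unit vector along $P_j\phi_k$, or any unit vector of $V_j$ if $P_j\phi_k=0$. Put $Y_j=(v_j^\top\theta_j)^2$. Then
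$$\rho_k=\|\phi_k\|^2\prod_{j>k}(1-Y_j).$$
By (4), Lemma 3 applies with $q=4$, so $\mathbb P(\Xi_k>1/4)\le Ck^{-2}$.

Suppose that $\mathcal G$ holds, $\Xi_k\le1/4$ and $N$ is large. Then each $Y_j\le1/2$. The inequality $\log(1-Y)\ge-Y-Y^2$ gives $\rho_k\ge e^{-1/2}\|\phi_k\|^2k/N$. So step $k$ is regular unless $\|\phi_k\|^2<c_0N$. Summing over $k>L$ and using (A.4), the failure probability is at most $\mathbb P(\mathcal G^c)+C/L+o(1)$. ∎

*Proof of Theorem 2.* Take $L'>\max(L,k_0)$. By Lemma 4, $\ker\Phi_{>L'}=V_{L'}$ with probability at least $1-C/L'-o(1)$. On this event $\mathcal N\subset V_{L'}$, so Proposition 2(c) gives the Gaussian limit uniformly on $S(\mathcal N)$. The next $L'-L$ rows, restricted to $V_{L'}$, converge in law to a Gaussian matrix. They therefore have full rank with probability tending to one. Now let $L'\to\infty$. ∎

### 3.3 Reduction to a Small Gaussian Matrix

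#### 3.3.1 The First $N-L$ Samples

Put $\pi_k=P_k\phi_k/\rho_k$ at regular steps and $\pi_k=0$ otherwise, so that $\|\pi_k\|^2=w_k/k$. Starting from an empty matrix $J_N$, define
$$J_{k-1}=\big[J_k-\pi_k\phi_k^\top J_k,\ \ \pi_k\big],\qquad b_k=J_ke_{>k}.$$
The range of $J_k$ is orthogonal to $V_k$. If all steps above $k$ are regular, induction gives $\Phi_{>k}J_k=I$, so $J_k$ is the pseudoinverse of $\Phi_{>k}$. This is the recursion of Greville (1960). Set
$$S_k=1+\|J_k\|_F^2,\qquad Q_k=\|J_kJ_k^\top\|_F^2/S_k^2\le1 .$$

**Lemma 5.** *We have*
$$\tfrac LNS_L=1+o_*(1),\qquad\tfrac LN\|b_L\|^2=s^2+o_*(1),\qquad Q_L=o_*(1).$$
*For each fixed $L\ge k_0$, the first two quantities are bounded in probability.*

*Proof.* Put $S_k'=s_N^2+\|b_k\|^2$. Since $\pi_k$ is orthogonal to the range of $J_k$, we have $S_{k-1}=S_k(1+Y_k)$ and $S'_{k-1}=S'_k(1+Y'_k)$, where
$$Y_k=\frac{w_k}k\cdot\frac{1+\|J_k^\top\phi_k\|^2}{S_k},\qquad Y_k'=\frac{w_k}k\cdot\frac{(e_k-\phi_k^\top b_k)^2}{S_k'}.$$
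In both expressions the last factor has conditional mean one, by isotropy and $\mathbb E[e\phi]=0$. Its conditional second moment is bounded, by (2), (A.2) and (A.6). So (3) shows that Lemma 3 applies with $q=2$. The statements about $S_L$ and $b_L$ follow from $|\log(1+Y)-Y|\le Y^2$, $S_N=1$ and $S'_N=s_N^2$.

Next, $J_{k-1}^\top J_{k-1}=\operatorname{diag}(J_k^\top J_k,0)+(w_k/k)\,aa^\top$ with $a=(-J_k^\top\phi_k,1)$. Taking Frobenius norms gives
$$Q_{k-1}=\frac1{(1+Y_k)^2}\Big(Q_k+\frac{2w_k}k\,\frac{\|J_kJ_k^\top\phi_k\|^2}{S_k^2}+Y_k^2\Big).$$
By (2) and (3), the middle term has conditional mean at most $2Q_k(1+C\varepsilon_k)/k$. On the first term use $(1+Y)^{-2}\le1-2Y+3Y^2$, and on the others use $(1+Y)^{-2}\le1$. The terms $\pm2Q_k/k$ cancel, which leaves $\mathbb E_kQ_{k-1}\le Q_k+C\varepsilon_k/k$.

Stop the process when $\varepsilon_k$ first exceeds $\bar\varepsilon_k$. Since $Q_N=0$, we get
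$$\mathbb E[Q_L\mathbf 1_{\mathcal G}]\le C\sum_{k>L}\bar\varepsilon_k/k\le CL^{-1/2}+o(1).\qquad∎$$

#### 3.3.2 The Last $L+m$ Samples

Write $J=J_L$ and $b=b_L$, and let $U$ be an $\mathcal F_L$-measurable orthonormal basis of $V_L$. Let $\Psi$ and $e_{\le L}$ collect the last $L+m$ rows and residuals. They are independent of $\mathcal F_L$. Define
$$M=\sqrt L\,\Psi U,\qquad\Omega=\tfrac LN(I+\Psi JJ^\top\Psi^\top),\qquad h=\sqrt{\tfrac LN}\,(e_{\le L}-\Psi b).$$

**Lemma 6.** *Fix any $t>0$, and put $R=(tI+MM^\top)^{-1}$ and $\Gamma=R^{1/2}(\Omega-I)R^{1/2}$. Then $\|\Gamma\|=o_*(1)$ and $h^\top Rh=O_*(1)$.*

*Moreover, as $N\to\infty$ and then $L\to\infty$, the following converge jointly in law to the three limits in Theorem 1: the smallest $j$ of the $\min(L,L+m)$ largest eigenvalues of $M^\top M$, the number $t\,h^\top Rh$, and the number $\|M^\top Rh\|^2$.*

*Proof.* We first replace $\Psi$ by a standard Gaussian matrix independent of $\mathcal F_L$, and $e_{\le L}$ by $0$. The second change is negligible, since $\sqrt{L/N}\,e_{\le L}\to0$.

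To justify the first, fix $L$ and take $L'>L$. The recursion gives $(I-P_{L'})J=[J_{L'},0]$ and $(I-P_{L'})b=b_{L'}$. By isotropy, in both the original and the Gaussian model,
$$\mathbb E_L\big(\|\Psi(I-P_{L'})J\|_F^2+\|\Psi(I-P_{L'})b\|^2\big)\le(L+m)(S_{L'}+\|b_{L'}\|^2).$$
By Lemma 5, we may therefore replace $(J,b)$ by $(P_{L'}J,P_{L'}b)$. The resulting error in $(M,\Omega,h)$ vanishes in probability as $N\to\infty$ and then $L'\to\infty$.

After this replacement, $(M,\Omega,h)$ is a quadratic function of $\Psi U'$, where $U'$ is an orthonormal basis of $V_{L'}$. Its coefficients are $\mathcal F_L$-measurable and bounded in probability. By Proposition 2(c), the conditional law of $\Psi U'$ tends to the standard Gaussian law. Hence, for fixed $L$, the triple is tight and has the same limits in law in both models along any subsequence. All the quantities in the lemma are continuous functions of the triple, so it suffices to treat the Gaussian model.

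In that model $M$ has the law of $\sqrt L\,G$. It is independent of $\mathcal F_L$ and $(\Omega,h)$, because $U^\top J=0$ and $U^\top b=0$. Given $\mathcal F_L$, the matrix $\Omega$ has mean $\frac LNS_LI$. In any orthonormal basis its entries have variance at most $2(\frac LNS_L)^2Q_L$. Working in the eigenbasis of $R$,
$$\mathbb E\Big[\big\|R^{1/2}(\Omega-\tfrac LNS_LI)R^{1/2}\big\|_F^2\ \Big|\ \mathcal F_L,M\Big]\le2(\operatorname{Tr}R)^2(\tfrac LNS_L)^2Q_L .$$
By (12) in Appendix B, $\operatorname{Tr}R=O_*(1)$. Lemma 5 now gives $\|\Gamma\|=o_*(1)$.

Finally, $h$ is $s+o_*(1)$ times a standard Gaussian vector independent of $M$. Expanding this vector in the left singular vectors of $M$ gives the sums of Theorem 1, with $\Lambda_i^{(L)}$ in place of $\Lambda_i$. They converge as $L\to\infty$ by Appendix B. ∎

### 3.4 Finish the Proof

Put $D=N\Sigma^{-1}/\operatorname{Tr}\Sigma^{-1}$. Then $\operatorname{Tr}D=N$, and $\|D\|\le C$ by (A.5). Let $P=P_L$ and $P^\perp=I-P$. By (5), Proposition 2(b) applies to $F(v)=v^\top Dv$. It gives $\|P(D-I)P\|\to0$ in probability.

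By Lemma 4, we may assume that all steps above $L$ are regular. Then every $u\in\mathbb R^N$ can be written uniquely as $u=Uv+Jz$, with $z=\Phi_{>L}u$. Define
$$\|u\|_\Phi^2=N\|\Phi u\|^2+\|Pu\|^2 .$$
Since $\|J\|^2\le S_L=o_*(1)N$, we have, uniformly in $u$,
$$\|P^\perp u\|\le o_*(1)\|u\|_\Phi,\qquad\|u\|\le(1+o_*(1))\|u\|_\Phi.\tag{8}$$
The identity $D-P=P(D-I)P+P^\perp DP+DP^\perp$ then gives, uniformly in $u$ and $u'$,
$$|u'^\top(D-P)u|\le o_*(1)\|u'\|_\Phi\|Pu\|+C\|u'\|\,\|P^\perp u\|.\tag{9}$$
In particular,
$$u^\top Du=\|Pu\|^2+o_*(1)\|u\|_\Phi^2.\tag{10}$$

**Smallest eigenvalues.** Let $\nu_1\le\dots\le\nu_N$ be the eigenvalues of $ND^{-1/2}\Phi^\top\Phi D^{-1/2}$. The $\min(n,N)$ largest of them are the numbers $\operatorname{Tr}(\Sigma^{-1})\kappa_i$. By Courant–Fischer, the numbers $(1+\nu_i)^{-1}$ are the max-min values of
$$\frac{u^\top Du}{N\|\Phi u\|^2+u^\top Du}=\frac{\|Pu\|^2}{\|u\|_\Phi^2}+o_*(1),$$
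where we used (10). Minimizing over $z$ gives
$$\min_z\|Uv+Jz\|_\Phi^2=\|v\|^2+N\min_z\big(\|z\|^2+\|\Psi Uv+\Psi Jz\|^2\big)=v^\top(I+M^\top\Omega^{-1}M)v .$$
So the $L$ largest max-min values of $\|Pu\|^2/\|u\|_\Phi^2$ are the eigenvalues of
$$(I+M^\top\Omega^{-1}M)^{-1}=I-M^\top(\Omega+MM^\top)^{-1}M .$$
Apply Lemma 6 with $t=1$. We have $\Omega+MM^\top=R^{-1/2}(I+\Gamma)R^{-1/2}$ and $\|M^\top R^{1/2}\|\le1$. Hence this matrix is within $o_*(1)$ of $(I+M^\top M)^{-1}$ in operator norm. Part 1 now follows from Weyl's inequality and Lemma 6.

**The errors for $t>0$.** Write $\hat h=\phi^\top\hat\beta$ and $\hat u=\hat\beta-\beta$. By (A.6), $\|\beta\|\le C$ and $\mathcal E_{\rm test}=\|\hat u\|^2+O(1)$. Let $\mathbf e$ be the vector of all $n$ residuals. Then $\hat u$ minimizes
$$\mathcal L(u)=N\|\Phi u-\mathbf e\|^2+t_N(u+\beta)^\top D(u+\beta),$$
and $n\mathcal E_{\rm train}=\mathcal L(\hat u)/N$.

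We compare $\hat u$ with the minimizer $u_0$ of
$$\mathcal L_0(u)=N\|\Phi u-\mathbf e\|^2+t\|Pu\|^2 .$$
Substituting $u=b+\sqrt N\,Uv+Jz$ gives
$$\mathcal L_0(u)/N=\|z\|^2+\big\|\sqrt{N/L}\,(Mv-h)+\Psi Jz\big\|^2+t\|v\|^2 .$$
The minimum over $z$ is $(Mv-h)^\top\Omega^{-1}(Mv-h)+t\|v\|^2$. Since $MM^\top+t\Omega=R^{-1/2}(I+t\Gamma)R^{-1/2}$, Lemma 6 shows that the minimizer $(v_0,z_0)$ satisfies
$$\begin{aligned}v_0&=M^\top(MM^\top+t\Omega)^{-1}h=M^\top Rh+o_*(1),\\ \mathcal L_0(u_0)/N&=t\,h^\top(MM^\top+t\Omega)^{-1}h=t\,h^\top Rh+o_*(1).\end{aligned}\tag{11}$$
The second line implies that $\|v_0\|$ and $\|z_0\|$ are $O_*(1)$. By Lemma 5,
$$\|Pu_0\|=\sqrt N\|v_0\|,\qquad\|P^\perp u_0\|\le\|b\|+\|J\|\,\|z_0\|=o_*(1)\sqrt N .$$

Subtracting the two normal equations gives
$$(N\Phi^\top\Phi+t_ND)(\hat u-u_0)=-t_ND\beta-(t_ND-tP)u_0 .$$
Take the inner product with $\hat u-u_0$. By (10), the left side is at least $(\min(1,t)-o_*(1))\|\hat u-u_0\|_\Phi^2$. By (8) and (9), the right side is at most $o_*(1)\sqrt N\|\hat u-u_0\|_\Phi$. Thus $\|\hat u-u_0\|_\Phi=o_*(1)\sqrt N$, and
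$$\mathcal E_{\rm test}/N=\|v_0\|^2+o_*(1).$$

For the training error, note that
$$\mathcal L(u_0)-\mathcal L(\hat u)=(\hat u-u_0)^\top(N\Phi^\top\Phi+t_ND)(\hat u-u_0)=o_*(1)N .$$
Also $\mathcal L(u_0)-\mathcal L_0(u_0)=o_*(1)N$, by the bounds on $P^\perp u_0$ and $P(D-I)P$. Hence $n\mathcal E_{\rm train}=\mathcal L_0(u_0)/N+o_*(1)$.

Parts 2 and 3 follow from (11) and Lemma 6. The convergence is joint with Part 1, because all three approximations are functions of the same pair $(M,h)$.

**The errors for $t=0$.** Fix $t'>0$, and let $\hat\beta'$ be the estimator with $\lambda\operatorname{Tr}\Sigma^{-1}=t'$. Use a $D$-orthonormal basis that diagonalizes $N\Phi^\top\Phi$. Both estimators vanish in the coordinates with $\nu_i=0$. In every other coordinate, $\hat\beta-\hat\beta'$ equals $(t'-t_N)/(\nu_i+t_N)$ times $\hat\beta'$.

By (8) and (10), with probability tending to one, $\|u\|^2\le2(N\|\Phi u\|^2+u^\top Du)$ for all $u$. If $\nu_+$ is the smallest nonzero $\nu_i$, it follows that for large $N$
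$$\|\hat\beta-\hat\beta'\|^2\le Ct'^2(\nu_+^{-1}+\nu_+^{-2})\|\hat\beta'\|^2 .$$
Evaluating the $t'$-objective at $\hat\beta$ shows that the two values of $n\mathcal E_{\rm train}$ differ by at most $Ct'\|\hat\beta\|^2/N$.

Part 1 gives $\nu_+\Rightarrow\Lambda_1>0$. The limit of $\|\hat\beta'\|^2/N$ is at most $s^2\sum_i\zeta_i^2/\Lambda_i<\infty$, whatever the value of $t'$. We may therefore let $t'\downarrow0$, which proves Parts 2 and 3 for $t=0$. The chi-square form is (13) in Appendix B. ∎

## Appendix A. Spherical Harmonics and Traceless Tensors

Let $p(v)=\langle T,v^{\otimes r}\rangle$ on a space of dimension $k\ge2$. Its harmonic decomposition is $p=\sum_j\|v\|^{r-j}h_j$. Here $j\le r$ has the parity of $r$, and $h_j=\langle H_j,v^{\otimes j}\rangle$ is harmonic.

We use the Fischer inner product $\langle p,q\rangle=(p(\partial)q)(0)$, for which $\langle p,p\rangle=r!\,\|T\|_F^2$. Multiplication by $\|v\|^2$ is adjoint to the Laplacian $\Delta$, and
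$$\Delta(\|v\|^{2i}h_j)=2i(k+2j+2i-2)\,\|v\|^{2i-2}h_j .$$
It follows by induction that the terms of the decomposition are orthogonal, and that $\|v\|^{2i}h_j$ has squared norm $\asymp_rk^i\|H_j\|_F^2$. Since $\Delta p$ has tensor $r(r-1)\operatorname{Tr}T$, we obtain
$$\|T\|_F^2\asymp_r\sum_jk^{(r-j)/2}\|H_j\|_F^2,\qquad\|\operatorname{Tr}T\|_F^2\asymp_rk\sum_{j<r}k^{(r-j)/2}\|H_j\|_F^2 .$$
These give (5) and the second part of (6). The first part of (6) follows from orthogonality.

## Appendix B. The Gaussian Hard Edge

Let $|m|+2\le j<L$, and let $G'$ consist of $L-j$ rows of $G$. Then $G^\top G\succeq G'^\top G'$, and the inverse Wishart mean is $\mathbb E\operatorname{Tr}(G'G'^\top)^{-1}=(L-j)/(j-1)$. Comparing the $L-j$ largest eigenvalues gives
$$\mathbb E\sum_{i>j}\frac1{\Lambda_i^{(L)}}\le\frac1{j-1}.\tag{12}$$
Consider the series of Theorem 1 formed with $\Lambda_i^{(L)}$. By (12), their tails are small in mean, uniformly in $L$, for every $t\ge0$. So they converge in law to the series formed with $\Lambda_i$, jointly with any finite number of eigenvalues.

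For $t=0$, put $p=\min(L,L+m)$. The sum $\sum_i\zeta_i^2/\Lambda_i^{(L)}$ has the law of $\zeta^\top W^{-1}\zeta/L$. Here $W$ is a $p\times p$ Wishart matrix with $p+|m|$ degrees of freedom, and $\zeta\in\mathbb R^p$ is an independent standard Gaussian vector. By the classical formula for Hotelling's statistic, $\zeta^\top W^{-1}\zeta$ is a ratio $\chi^2_p/\chi^2_{|m|+1}$ of independent variables. Letting $L\to\infty$,
$$\sum_{i\ge1}\zeta_i^2/\Lambda_i\ \overset{\rm law}{=}\ 1/\chi^2_{|m|+1}.\tag{13}$$

## Appendix C. Proof of Proposition 1

**Example 1.** Polynomials of bounded degree satisfy $\|f\|_{L^q}\le C_q\|f\|_{L^2}$, uniformly in $d$. This is hypercontractivity; see Beckner (1992) for the sphere and Mossel et al. (2010, Section 3) for product measures. It gives (A.2).

For (A.3), we may enlarge $\phi$ to an orthonormal basis of all polynomials of degree at most $K$, extending $B$ by zero. Let $F=\phi^\top B\phi$ with $\|B\|\le1$. We show that $\operatorname{Var}F\le Cd^{2K-1}$, which suffices because $N\asymp d^K$.

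For independent coordinates, use the basis of products of univariate orthonormal polynomials. Only $O(d^{K-1})$ of its elements involve a given coordinate $x_a$. Deleting those rows and columns of $B$ gives a function $F_a$ that does not depend on $x_a$. The deleted part has nuclear norm $O(d^{K-1})$. By the Efron–Stein inequality and (2),
$$\operatorname{Var}F\le\sum_{a=1}^d\mathbb E(F-F_a)^2\le Cd^{2K-1}.$$

On the sphere, let $\mathcal R_{ab}=x_a\partial_b-x_b\partial_a$. This operator is antisymmetric and has norm at most $K$ on polynomials of degree at most $K$. It kills every monomial that involves neither $x_a$ nor $x_b$, so its rank is $O(d^{K-1})$. Hence $\mathcal R_{ab}F$ is a quadratic form in $\phi$ whose matrix has nuclear norm $O(d^{K-1})$. The Poincaré inequality and (2) give
$$\operatorname{Var}F\le\frac1{d-1}\sum_{a<b}\mathbb E(\mathcal R_{ab}F)^2\le Cd^{2K-1}.$$

Finally, return to the original $\phi$. The polynomial $\|\phi\|^2/N-1$ has degree at most $2K$ and variance $O(1/d)$. Hypercontractivity gives $\mathbb P(\|\phi\|^2<N/2)\le C_qd^{-q/2}$ for every $q$, which proves (A.4).

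**Example 2.** For a unit vector $v$, the function $v^\top\phi$ is $C$-Lipschitz and has second moment one. Gaussian concentration gives (A.2). The Gaussian Poincaré inequality gives
$$\operatorname{Var}(\phi^\top B\phi)\le C\,\mathbb E\|B\phi\|^2\le CN\|B\|^2,$$
which is (A.3). The function $\|\phi\|$ is $C$-Lipschitz and has second moment $N$. So $\mathbb P(\|\phi\|^2<N/2)\le e^{-cN}$ for large $N$, which gives (A.4). ∎
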